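\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\Mbot}{\textbf{Multi\_Bot}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Approximation Threshold of High-Multiplicity Job Scheduling with Reconfigurable Resources is $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \Mbot\ problem, identical resources are regrouped into teams in each of $T$ periods so as to meet given demands, and the number of resources must be minimized. Berg\'e, Chaikovskaia, Gayon and Quilliot gave a $\frac43$-approximation whose running time is polynomial in $T$. We determine the approximability of the problem when $T$ is written in binary: there is a polynomial-time $\frac65$-approximation, and no better one unless P$=$NP. If a fixed number $B\ge2$ of extra periods is allowed, the best ratio becomes $1+\Theta(1/B)$. Finally, when $T$ and the largest team size $P$ are written in unary, the optimum number of resources can be reached with $O(\min\{P,\sqrt{T\log T}\})$ extra periods, and neither exponent can be lowered unless P$=$NP.
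\end{abstract}

\section{Introduction}

Modular robots and polyvalent workers can be regrouped between two operations. The output of a team depends on its size and on the type of job, often in a non-linear way. A planner must therefore decide which teams serve each type of job, and also how these teams share the periods of the horizon. The \Mbot\ problem asks for the least number $H^*$ of resources with which all demands can be met in $T$ periods.

The problem is strongly NP-hard. Berg\'e, Chaikovskaia, Gayon and Quilliot~\cite{BCGQ} gave a $\frac43$-approximation, polynomial in $T$ and in the largest team size $P$. They announced a PTAS in the same setting, and suggested \textsc{Multifit}, of ratio $\frac{13}{11}$, as a route to a better fast algorithm. They also observed that \Mbot\ generalizes high-multiplicity scheduling on identical machines, the periods playing the role of machines. That special case has a PTAS even when the number of machines is written in binary, by the rounding of Hochbaum and Shmoys~\cite{HS} and Lenstra's algorithm~\cite{Len}. Since the periods are identical, it is natural to ask the same of \Mbot. We call \emph{compact} the encoding in which all numbers, $T$ included, are binary. Our main result is that the freedom to choose the teams creates a sharp threshold.

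\begin{theorem}\label{th:main}
In the compact encoding, \Mbot\ has a polynomial-time $\frac65$-approximation algorithm. In this encoding it is NP-hard to decide whether $H^*\le5$, even if $P=4$. Hence no smaller ratio is possible unless P$=$NP.
\end{theorem}

In particular the ratio $\frac{13}{11}$ cannot be reached in time polynomial in $\log T$, unless P$=$NP. We then determine how the threshold decreases when the horizon may be exceeded. In both statements below, $H^*$ is still the optimum for $T$ periods.

\begin{theorem}\label{th:extra}
Consider the compact encoding and fix $B\ge2$. A schedule with $T+B$ periods and at most $(1+1/\lfloor B/2\rfloor)H^*$ resources can be computed in polynomial time. Unless P$=$NP, no ratio smaller than $1+1/(36B+19)$ can be guaranteed with $T+B$ periods.
\end{theorem}

\begin{theorem}\label{th:horizon}
Let $P$ and $T\ge2$ be written in unary, as in~\cite{BCGQ}. A schedule with at most $H^*$ resources and $T+O(\min\{P,\sqrt{T\log T}\})$ periods can be computed in polynomial time. Unless P$=$NP, this is impossible with $T+P^{1-\delta}+T^{1/2-\delta}$ periods, for every fixed $\delta>0$.
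\end{theorem}

Theorem~\ref{th:horizon} separates \Mbot\ from \textbf{Bin Packing}, where the additive error is at most logarithmic~\cite{KK,HR}. It also bears on the configurable machines of Casey, Rajaraman, Stalfa and Tan~\cite{CRST}. Among their open problems is the variant in which all capacity-bounded configurations are allowed, that is, \Mbot\ with the number of resources given and $T$ minimized. Their lower bounds leave room for a constant additive error. Ours excludes it for this variant.

The closest work on the exact side concerns few job or item types. McCormick, Smallwood and Spieksma~\cite{MSS} solve high-multiplicity scheduling with two job types through planar lattice geometry. Kouteck\'y and Zink~\cite{KZ} prove NP-hardness with four job types on unrelated machines, and Nguyen and Elbassioni~\cite{NE} with three item types for max-min allocation. Our reductions borrow from these two papers the idea of agents confined to a few prescribed bundles. The step from two to three also explains the value $\frac65$. With five resources, three counts of jobs may have to be met exactly. We show that a slack of one fifth leaves only two exact constraints, whatever the team sizes, and that a fractional solution can be rounded without violating either.

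Section~\ref{sec:notation} defines the problem and Section~\ref{sec:prelim} collects some tools. Section~\ref{sec:algo} presents the algorithms of Theorems~\ref{th:main} and~\ref{th:extra}. The first rests on a rounding theorem proved in Section~\ref{sec:round}. Section~\ref{sec:horizon} gives the algorithm of Theorem~\ref{th:horizon}, and Section~\ref{sec:hard} proves the three lower bounds.

\section{Problem description and notations}\label{sec:notation}

There are $K$ job types and a set $\p\subseteq\{1,\dots,P\}$ of \emph{configurations}. A job of type $k$ and \emph{size} $p\in\p$ occupies $p$ resources during one period and produces the \emph{capacity} $c_{pk}\in\N$. Type $k$ has an integer demand $d_k\ge1$ and at least one positive capacity. Let $x_{pkt}$ count the jobs of size $p$ and type $k$ in period $t$.

\begin{problem}[\Mbot]
Minimize $H$ over $H,x_{pkt}\in\N$ subject to
\[
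\sum_{t=1}^T\sum_{p\in\p}c_{pk}x_{pkt}\ge d_k\quad(1\le k\le K),\qquad
\sum_{k=1}^K\sum_{p\in\p}p\,x_{pkt}\le H\quad(1\le t\le T).
\]
\end{problem}

A feasible $x$ is an \emph{$(H,T)$-schedule}. The \emph{volume} of a multiset of jobs is the sum of their sizes, and the \emph{load} of a period is the volume of its jobs. We always delete jobs of zero capacity from a schedule.

In the \emph{unary} encoding of~\cite{BCGQ}, $\p=\{1,\dots,P\}$, $T$ is unary, and capacities and demands are binary. In the \emph{compact} encoding, $\p$ is a list and all numbers are binary. A schedule is then output as a list of periods with multiplicities.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximation algorithms and integer programs}

Our algorithms are dual approximations~\cite{HS}. Given an integer $H$, they either return a schedule whose loads are at most $rH$, where $r$ is the desired ratio, or correctly report that $H<H^*$. A binary search on $H\le P\sum_kd_k$ then gives loads at most $rH^*$. We therefore fix $H$ and discard the configurations $p>H$. We use two classical facts.
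\begin{itemize}
\item[(L)] A mixed integer linear program with a fixed number of integer variables can be solved in polynomial time~\cite{Len}.
\item[(V)] In fixed dimension, the vertices of the convex hull of the integer points of a rational polytope, given by inequalities, can be listed in polynomial time~\cite{CHKM,Har}.
\end{itemize}

\subsection{Levels and small jobs}

Until the end of Section~\ref{sec:algo}, $q\ge1$ is a fixed integer and $\eps=1/(20q)$. We aim at loads $(1+1/q)H$, so Theorem~\ref{th:main} corresponds to $q=5$. Constants may depend on $q$.

A size is \emph{small} if it is at most $H/(2q)$, and \emph{large} otherwise. The \emph{level} of a large size $s$ is the integer $\ell\in\{0,\dots,q-1\}$ such that $\ell H/q<s\le(\ell+1)H/q$. Small jobs will be represented by their volume only.

\begin{lemma}\label{le:small}
Given a type $k$ and a rational budget $b\ge0$, one can compute in polynomial time a multiset of small jobs of type $k$ and of volume at most $(1+\eps)b$, whose production $g_k(b)$ is at least that of every such multiset of volume at most $b$.
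\end{lemma}
\begin{proof}
Enumerate the multisets of small jobs of size greater than $\eps b$ whose volume $b'$ is at most $b$. They have at most $1/\eps$ elements. Complete each with $\lceil(b-b')/p\rceil$ jobs of the small size $p\le\eps b$ maximizing $c_{pk}/p$, if there is such a size. Keep the most productive result.
\end{proof}

\section{Structure and analysis of the approximation algorithm}\label{sec:algo}

\subsection{Presentation of the algorithm}

The algorithm has three steps.
\begin{itemize}
\item \textbf{Step 1.} Guess a constant number of slot sizes for the large jobs. Compute an arrangement of slots in the $T$ periods, and a fractional choice of jobs which fills it exactly.
\item \textbf{Step 2.} Round this choice. The number of jobs of each size changes by a small fraction, and a few linear counts do not increase.
\item \textbf{Step 3.} Repair the arrangement, then add the small jobs greedily.
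\end{itemize}
The $\frac43$-approximation of~\cite{BCGQ} controls two measures of the chosen jobs, their volume and their scale. For $q=5$ we also control two measures exactly. Everything else, including the volume, is only controlled approximately.

\begin{definition}\label{def:uv}
Let each index of a finite set $I$ have a level in $\{0,\dots,4\}$. For $y\in\mathbb{R}^I$, let $N_\ell$ be the sum of the coordinates of level $\ell$, and put
\[
u(y)=N_2+2N_3+2N_4,\qquad v(y)=N_1-N_3 .
\]
\end{definition}

A \emph{knapsack set} is the set of integer points of a bounded box in $\mathbb{R}^I$ that satisfy one linear inequality. Given knapsack sets $X_1,\dots,X_K$, a \emph{selection} is a tuple $Y=(y_k)_k$ with $y_k\in X_k$. We write $u(Y)=\sum_ku(y_k)$ and $v(Y)=\sum_kv(y_k)$. Step 2 relies on the following result, proved in Section~\ref{sec:round}.

\begin{theorem}\label{th:round}
Let $(U,V)\in\Z^2$ be a convex combination of points $(u(Y),v(Y))$, where each $Y$ is a selection with $u(Y)\equiv U\pmod 2$. Then some selection $Y$ satisfies $u(Y)\le U$ and $v(Y)=V$.
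\end{theorem}

\subsection{Frames and layouts}

A period of load at most $H$ has fewer than $2q$ large jobs. Round their sizes up to multiples of $\eps H/(2q)=H/(40q^2)$. Levels are preserved, and the load grows by at most $\eps H$. A \emph{pattern} is a non-increasing, possibly empty, tuple $C=(\sigma_1,\dots,\sigma_m)$ of rounded large sizes with $m<2q$ and $\sum_j\sigma_j\le(1+\eps)H$. The number of patterns is constant.

To keep $\eps$ out of the final ratio, we make sure that a constant fraction of the periods suffer no rounding error.

\begin{definition}
A \emph{frame} is a set of patterns together with, for each of its patterns $C=(\sigma_1,\dots,\sigma_m)$, configurations $\sigma'_1,\dots,\sigma'_m\in\p$ such that $\sigma'_j$ rounds up to $\sigma_j$ and $\sum_j\sigma'_j\le H$. A \emph{layout} $z$ consists, for each $C$ in the frame, of $z_C$ \emph{loose} periods with slots of sizes $\sigma_j$ and $z'_C$ \emph{tight} periods with slots of sizes $\sigma'_j$, where
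\[
z_C,z'_C\in\N,\qquad z_C\le2q\,z'_C,\qquad \sum_C(z_C+z'_C)=T.
\]
\end{definition}

There are polynomially many frames. Given one, let $I$ be the set of \emph{kinds} of slots, $(C,j,\text{loose})$ and $(C,j,\text{tight})$. Its cardinality is bounded by a constant. Kind $i$ has a size $s_i$, hence a level, and $n_i(z)\le T$ denotes its number of slots in $z$. A slot of kind $i$ lets type $k$ produce $\hat c_{ik}=\max\{c_{pk}:p\in\p,\ p\le s_i\}$. We treat the corresponding job as having size $s_i$.

\begin{lemma}\label{le:frame}
If $H\ge H^*$, there are a frame, a layout, and a bijection from the large jobs of an optimum schedule to the slots, such that each job is no larger than its slot. The volume of the slots exceeds that of these jobs by at most $\eps TH$.
\end{lemma}
\begin{proof}
Sort the large jobs of each period by non-increasing size. Suppose that $T_C\ge1$ periods round to the pattern $C$, of length $m$. Put $z'_C=\lceil T_C/(2q)\rceil$ and $z_C=T_C-z'_C$. Let $\sigma'_j$ be the $z'_C$-th smallest size among the $j$-th jobs of these periods.

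At most $m(z'_C-1)<T_C$ of the periods have, for some $j$, a $j$-th job smaller than $\sigma'_j$. Any other of the $T_C$ periods shows that $\sum_j\sigma'_j\le H$. For each $j$, assign the $z'_C$ smallest $j$-th jobs to the tight slots and the rest to the loose ones. No slot is larger than the rounded size of its job, which gives the volume bound.
\end{proof}

\subsection{Repairing a layout}

The value $\frac65$ comes from part (b) of the next lemma.

\begin{lemma}\label{le:repair}
Let $z$ be a layout and $n=n(z)$. Let $n'\in\N^I$ satisfy $|n'_i-n_i|\le\eps^2n_i$ for all $i$, and one of the following conditions:
\begin{itemize}
\item[(a)] on each level, $n'$ has at most as many jobs as $n$;
\item[(b)] $q=5$, $u(n')\le u(n)$ and $v(n')\le v(n)$.
\end{itemize}
Then the multiset with $n'_i$ jobs of size $s_i$ for each $i$ fits in $T$ periods of load at most $(1+1/q)H$.
\end{lemma}
\begin{proof}
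Fill $\min(n_i,n'_i)$ slots of each kind $i$. This leaves some vacant slots and some unplaced jobs. The kinds of a pattern $C$ account in total for at most
\[
\eps^2\cdot2q\,(z_C+z'_C)\le\eps^2\cdot 2q(2q+1)\,z'_C\le z'_C/2
\]
vacancies and unplaced jobs. Hence we can fill each vacant slot $(C,j,\text{loose})$ with a job taken from a slot $(C,j,\text{tight})$. This moves the vacancy without changing its level. By permuting jobs among slots of the same kind, we then bring all vacancies into distinct tight periods.

Let $r_\ell$ and $j_\ell$ be the numbers of vacancies and of unplaced jobs of level $\ell$. By the bound above, at least $\sum_\ell(r_\ell+j_\ell)$ tight periods have no vacancy. Loose periods have load at most $(1+\eps)H$ and are not touched again.

In case (a) we have $j_\ell\le r_\ell$. Put each unplaced job in a vacancy of its level. It exceeds that slot by less than $H/q$.

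In case (b) the hypotheses read
\begin{equation}\label{eq:repair}
j_2+2j_3+2j_4\le r_2+2r_3+2r_4,\qquad j_1+r_3\le j_3+r_1 .
\end{equation}
Call \emph{$\ell$-block} a set of jobs of volume at most $(\ell+1)H/5$. An $\ell$-block and a $(4-\ell)$-block fit together in $\frac65H$. Regard each unplaced job of level $\ell$ as an $\ell$-block. Empty each period that has a vacancy of level $\ell$, and regard its content as a $(4-\ell)$-block. We now have $\sum_\ell r_\ell$ empty periods, and the number of $\ell$-blocks is $j_\ell+r_{4-\ell}$.

Put each $4$-block and each $3$-block in an empty period of its own, and put the $2$-blocks two by two in empty periods. This is possible because the first inequality of~\eqref{eq:repair} gives
\[
(j_4+r_0)+(j_3+r_1)+\left\lceil\frac{j_2+r_2}{2}\right\rceil\le r_0+r_1+r_2+r_3+r_4 .
\]
By the second inequality, the $1$-blocks can join distinct $3$-blocks. Finally, the $j_0+r_4$ $0$-blocks go to distinct tight periods that had no vacancy.
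\end{proof}

\subsection{An almost integral choice of jobs}

For a budget $b$ and a box $Q$, let
\[
X_k(b,Q)=\Big\{y\in Q\cap\Z^I:\ \sum_i\hat c_{ik}y_i+g_k(b)\ge d_k\Big\}.
\]
This knapsack set describes ways of meeting demand $d_k$. All our boxes have non-negative integer endpoints.

\begin{lemma}\label{le:milp}
In polynomial time, one can either conclude that $H<H^*$, or compute a frame, a layout $z$ with $n=n(z)$ and, for each type $k$, a budget $b_k$, a box $Q_k$ and a probability distribution $\lambda_k$ on $X_k=X_k(b_k,Q_k)$, such that:
\begin{enumerate}
\item[(i)] all but at most $|I|+2$ of the boxes are single points;
\item[(ii)] if $y_k$ has distribution $\lambda_k$, then $\sum_k\mathbb{E}[y_k]=n$, and $\sum_k\Pr[u(y_k)\text{ is odd}]$ is an integer congruent to $u(n)$ modulo $2$;
\item[(iii)] for all $y_k\in Q_k$, the sum $n'=\sum_ky_k$ satisfies $|n'_i-n_i|\le\eps^2n_i$ for all $i$;
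\item[(iv)] $\sum_kb_k+\sum_is_in_i\le(1+\eps)^2TH$.
\end{enumerate}
When $q\ne5$, we read this with $u=0$.
\end{lemma}
\begin{proof}
We enumerate all frames, put $\eta=\eps^2/(|I|+2)$, and enumerate the following data.
\begin{itemize}
\item For each $i\in I$, a number $m_i\le T$ which is zero or a power of two. Put $w_i=\lfloor\eta m_i\rfloor$.
\item For each $i\in I$, numbers $\beta_{ki}\in\N$ with $\sum_k\beta_{ki}\le2/\eta$. Put
\[
Q_k=\prod_{i\in I}\big[\beta_{ki}(w_i+1),\ \beta_{ki}(w_i+1)+w_i\big].
\]
\item Numbers $\beta_k\in\N$ with $\sum_k\beta_k\le1/\eta$. The \emph{allowed budgets} of type $k$ are $(\beta_k+j/K)\eta TH$ for $j=0,\dots,K$.
\end{itemize}
There are $(|\p|+K+\log T)^{O(1)}$ guesses. An \emph{option} of type $k$ is a triple $o=(b_o,\rho_o,y_o)$, where $b_o$ is an allowed budget, $\rho_o\in\{0,1\}$, and $y_o$ is a vertex of the convex hull of $\{y\in X_k(b_o,Q_k):u(y)\equiv\rho_o \bmod 2\}$. The options can be listed by (V), using the extra integer coordinate $(u(y)-\rho_o)/2$.

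For each guess we look for a layout $z$, an integer $\omega$ and reals $\lambda_{ko}\ge0$ with
\begin{gather*}
n_i(z)\ge m_i\quad(i\in I),\qquad \sum_o\lambda_{ko}=1\quad(1\le k\le K),\qquad \sum_{k,o}\lambda_{ko}y_o=n(z),\\
\sum_{k,o}\lambda_{ko}\rho_o=u(n(z))-2\omega,\qquad
\sum_{k,o}\lambda_{ko}b_o+\sum_is_in_i(z)\le(1+2\eps)TH .
\end{gather*}
By (L), this takes polynomial time.

\emph{If $H\ge H^*$, some guess is feasible.} Take the frame and layout of Lemma~\ref{le:frame}. Let $y^*_{ki}$ be the number of slots of kind $i$ used by type $k$, and let $b^*_k$ be the volume of its small jobs. Let $m_i$ be the largest power of two not exceeding $n_i(z)$, or zero if $n_i(z)=0$. Put $\beta_{ki}=\lfloor y^*_{ki}/(w_i+1)\rfloor$ and $\beta_k=\lfloor b^*_k/(\eta TH)\rfloor$. This guess is enumerated, since $w_i+1>\eta m_i\ge\eta n_i(z)/2$ and $\sum_kb^*_k\le TH$. Rounding each $b^*_k$ up to an allowed budget adds at most $\eta TH\le\eps TH$ in total. Each $y^*_k$ is a convex combination of options having this budget and the parity of $u(y^*_k)$. All constraints then hold.

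\emph{Any feasible guess gives the output.} Fix $z$ and $\omega$, and take a vertex $\lambda$ of the remaining polytope. It has at most $K+|I|+2$ non-zero coordinates, so at most $|I|+2$ types use several options. Each of these keeps its box and receives the allowed budget $b_k$ that maximizes $g_k$, so all its options lie in $X_k$. Each other type receives the budget of its only option, and its box shrinks to the point $y_o$. This gives (i) and (ii).

For (iii), the $i$-th coordinate of $\sum_ky_k$ varies by at most $(|I|+2)w_i\le\eps^2n_i$ over the boxes, and it takes the value $n_i$ at the expectations. For (iv), the budgets have grown by at most $(|I|+2)\eta TH=\eps^2TH$.
\end{proof}

\subsection{Approximation analysis}

We keep the output of Lemma~\ref{le:milp}. The next lemma is Step 3.

\begin{lemma}\label{le:finish}
Let $y_k\in Q_k$ be integer vectors whose sum $n'$ satisfies (a) or (b) of Lemma~\ref{le:repair}. The jobs counted by the $y_k$, together with the small jobs of Lemma~\ref{le:small} for the budgets $b_k$, can be placed in polynomial time in $T$ periods of load at most $(1+1/q)H$.
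\end{lemma}
\begin{proof}
By (iii) and Lemma~\ref{le:repair}, the jobs counted by $n'$ can be placed. There are constantly many kinds, and constantly many ways to fill a period with them, so (L) finds such a placement. By (iii) and (iv), the volume of all jobs is at most $(1+\eps)^3TH\le(1+\frac1{2q})TH$. Hence there is always a period of load at most $(1+\frac1{2q})H$, which can receive any small job. Greedy insertion therefore succeeds.

We assign slots to types, and insert small jobs, by batches of identical jobs, filling one group of identical periods after another. A batch splits at most one group, into at most three. The time and the output size are thus polynomial.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Take $q=5$, and let $t_k=\Pr[u(y_k)\text{ is odd}]$. By (ii), $\sum_kt_k$ is an integer, so $t$ is a convex combination of $0/1$ vectors with the same coordinate sum. Draw such a vector according to this combination. Then draw each $y_k$ from $\lambda_k$, conditioned on the parity of $u(y_k)$ that the vector prescribes. Each $y_k$ has distribution $\lambda_k$, and the resulting selection $Y$ always satisfies $u(Y)\equiv u(n)\pmod2$.

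Theorem~\ref{th:round} thus applies to $(U,V)=(u(n),v(n))$. It gives $y_k\in X_k$ whose sum satisfies (b). By (i), finding such vectors is an integer program with constantly many variables, which we solve by (L). All demands are met by the definition of $X_k$, and Lemma~\ref{le:finish} gives loads at most $\frac65H$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:extra}]
Take $q=\lfloor B/2\rfloor$. Consider the families of distributions whose supports are contained in those of the $\lambda_k$, and which give the same expected total number of jobs on each level. At a vertex of this polytope, at most $q$ types are not concentrated on a single point. Fix the other types at their points.

For the remaining types, consider the real vectors $y_k\in Q_k$ that satisfy their demand inequalities and preserve the $q$ level totals. This polytope contains the expectations. At one of its vertices, at most $2q$ coordinates are not endpoints of the boxes. Round up the fractional coordinates, so that all demands are met, and for each of them put one job in an extra period. The other jobs are counted by the vectors rounded down. These lie in the boxes and satisfy (a), so Lemma~\ref{le:finish} applies.
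\end{proof}

\section{Rounding with two exact constraints}\label{sec:round}

This section proves Theorem~\ref{th:round}. Without level $2$, the matrix with rows $u/2$ and $v$ is totally unimodular, and the statement is a planar integrality property of the kind underlying~\cite{MSS}. Jobs of level $2$ break unimodularity, because two of them share a period. We overcome this by an exchange argument.

\begin{proof}[Proof of Theorem~\ref{th:round}]
Add a \emph{dummy} knapsack set $\{0,e\}$, where $e$ is a unit vector on a new coordinate of level $2$. The hypothesis still holds, and the conclusion with the dummy implies the conclusion without it. Switching the dummy changes $u$ by $\pm1$ and leaves $v$ unchanged. Suppose, for a contradiction, that no selection has $u\le U$ and $v=V$.

Call a selection \emph{proper} if $u\equiv U\pmod2$. In the convex hull of the points $(u,v)$ of proper selections, let $(U_0,V)$ be the point of the line $v=V$ with least first coordinate. Then $U_0\le U$. By linear programming duality there is a real $\theta$ such that $(U_0,V)$ minimizes
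\[
\varphi=u+\theta v
\]
over this hull. Call a proper selection \emph{optimal} if it attains this minimum. The point $(U_0,V)$ is a convex combination of points of optimal selections. None of these has $v=V$, as it would have $u=U_0\le U$. So there are optimal $Y,Y'$ such that $V$ lies strictly between $v(Y)$ and $v(Y')$. Choose them with $\|Y-Y'\|_1$ minimum. Then:
\begin{itemize}
\item[$(*)$] no optimal selection is at $\ell_1$-distance less than $\|Y-Y'\|_1$ from both $Y$ and $Y'$.
\end{itemize}
Indeed, such a selection would have $v\ne V$ and could replace one of them. Put $D_k=y'_k-y_k$. A vector attached to index $k$ is added to a selection in its $k$-th component.

\medskip\noindent\textbf{At most two indices differ.}
Let $S$ be a non-empty proper subset of $\{k:D_k\ne0\}$ with $\sum_{k\in S}u(D_k)$ even. Then $Y+\sum_{S}D_k$ and $Y'-\sum_SD_k$ are proper selections whose values of $\varphi$ add up to $\varphi(Y)+\varphi(Y')$. Both are optimal, contradicting $(*)$.

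As $\sum_ku(D_k)$ is even, two cases remain. Either one index differs, with $u(D_k)$ even and $\varphi(D_k)=0$. Or exactly two differ, say $1$ and $2$, with $u(D_1)$ and $u(D_2)$ odd. In the latter case $Y+D_k$ becomes proper when the dummy is switched, so $\varphi(D_k)\ge-1$, while $\varphi(D_1)+\varphi(D_2)=0$. In both cases,
\begin{equation}\label{eq:phi}
|\varphi(D_k)|\le1\quad\text{for all }k.
\end{equation}

\medskip\noindent\textbf{One index crosses the line $v=V$.}
We claim that, after possibly exchanging $Y$ and $Y'$, some index $k$ satisfies
\begin{equation}\label{eq:cross}
j:=V-v(Y)=\mu\,v(D_k)\quad\text{with }0<\mu<1 .
\end{equation}
This is clear when one index differs. Otherwise assume $v(Y)<V<v(Y')$. If $v(D_1)>V-v(Y)$, take $k=1$. If $v(D_1)<V-v(Y)$, then $v(D_2)>v(Y')-V$, so we exchange $Y$ and $Y'$ and take $k=2$.

If equality holds, $Y+D_1$ has $v=V$, so its value $u=U_0+\varphi(D_1)$ is at least $U+1$. Hence $\varphi(D_1)=1$ and $\varphi(D_2)=-1$. Switching the dummy in $Y+D_2$ then gives an optimal selection, at distance at most $\|D_2\|_1+1$ from $Y$ and at most $\|D_1\|_1+1$ from $Y'$. Both $D_1$ and $D_2$ have odd $u$ and non-zero $v$, hence norm at least $2$. This contradicts $(*)$ and proves the claim.

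\medskip\noindent\textbf{An exchange property.}
Fix $k$ as in~\eqref{eq:cross}. A \emph{part} is an integer vector $x$ each of whose coordinates lies between $0$ and the corresponding coordinate of $D_k$. The points $y_k+x$ and $y'_k-x$ lie in the box of $X_k$ and add up to $y_k+y'_k$. So at least one of them satisfies the inequality of $X_k$. If $u(x)$ is even, the corresponding selection is proper, and the minimality of $\varphi(Y)=\varphi(Y')$ gives:
\begin{itemize}
\item[(E1)] if $\varphi(x)>0$, then $y_k+x\in X_k$;
\item[(E2)] if $\varphi(x)<0$, then $y'_k-x\in X_k$.
\end{itemize}
Moreover, a part with $u(x)$ even and $v(x)=j$ has $\varphi(x)\ne0$. Indeed, such a part is neither $0$ nor the whole difference $Y'-Y$, so otherwise $Y+x$ or $Y'-x$ would contradict $(*)$.

\medskip\noindent\textbf{Conclusion.}
Write $D_k=E+h$ as a sum of two parts. Here $h=0$ if $u(D_k)$ is even, and otherwise $h$ is a signed unit vector of level $2$. Then $u(E)$ is even, $v(E)=v(D_k)$, and $|\varphi(E)|\le2$ by~\eqref{eq:phi}.

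Cut $E$ into $\|E\|_1$ signed unit vectors, and glue those of level $2$ in pairs. Under $(u/2,v)$, each piece is mapped to $(0,0)$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. These columns form a totally unimodular matrix. Consider the combinations of the pieces with coefficients in $[0,1]$ and with $v=j$. Their values of $u$ form an interval $[w^-,w^+]$, which contains $\mu\,u(E)$. By total unimodularity, $w^-$ and $w^+$ are even, and every even $w\in[w^-,w^+]$ equals $u(x)$ for a sum $x$ of distinct pieces with $v(x)=j$.

Let $W$ be the least even integer with $W+\theta j\ge0$. The integer $U-u(Y)$ is even and $U-u(Y)+\theta j=U-U_0\ge0$. Therefore $u(Y)+W\le U$. Also
\[
w^-+\theta j\le\mu\,\varphi(E)<2\le W+2+\theta j,
\]
so $w^-\le W$.

If $W\le w^+$, take a sum of pieces $x$ with $(u(x),v(x))=(W,j)$. Then $\varphi(x)\ge0$, hence $\varphi(x)>0$. By (E1), $Y+x$ is a selection. It has $u\le U$ and $v=V$, a contradiction.

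Otherwise $w^+\le W-2$. Take a sum of pieces $x$ with $(u(x),v(x))=(w^+,j)$. Then $\mu\,\varphi(E)\le\varphi(x)<0$, and so
\[
\varphi(E-x)\le(1-\mu)\,\varphi(E)<0 .
\]
By (E2) applied to the part $E-x$, the point $y'_k-(E-x)=y_k+x+h$ belongs to $X_k$. The selection $Y+x+h$ has $v=V$ and $u\le u(Y)+w^++1<U$, again a contradiction.
\end{proof}

\section{Schedules with the optimum number of resources}\label{sec:horizon}

We prove the upper bound of Theorem~\ref{th:horizon}. We use the ellipsoid and grouping techniques of Karmarkar and Karp~\cite{KK}, applied both to the periods and to the job types. Assume $H\ge H^*$. If a step fails, we report $H<H^*$.

\medskip\noindent\textbf{Linear program.}
Let $\mathcal C\subset\N^{\p}$ be the set of vectors of volume at most $H$. Let $\mathcal Y_k$ be the set of $y\in\{0,\dots,d_k\}^{\p}$ with $\sum_pc_{pk}y_p\ge d_k$. The program
\[
\min\sum_{C\in\mathcal C}z_C\quad\text{s.t.}\quad\sum_{y\in\mathcal Y_k}\lambda_{ky}=1\ \ (1\le k\le K),\quad\sum_{k,y}\lambda_{ky}\,y\le\sum_Cz_C\,C,\quad\lambda,z\ge0
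\]
has value at most $T$. Its dual maximizes $\sum_k\alpha_k$ subject to $\pi\ge0$, $\pi\cdot C\le1$ for $C\in\mathcal C$, and $\alpha_k\le\pi\cdot y$ for $y\in\mathcal Y_k$.

Run the ellipsoid method~\cite{GLS} on the dual with the added constraint $\sum_k\alpha_k\ge T+1$. Separate with the FPTASs for maximum and minimum knapsack~\cite{KPP}, at a precision $\xi=\Theta(1/T)$ such that $(1+\xi)^2<1+1/T$. A violated constraint is always found: otherwise $(\alpha/(1+\xi)^2,\pi/(1+\xi))$ would be dual feasible with value above $T$. The primal restricted to the polynomially many generated columns thus has value at most $T+1$. Solve it, and put $\bar n=\sum_{k,y}\lambda_{ky}\,y$. The volume of $\bar n$ is at most $(T+1)H$.

\medskip\noindent\textbf{Grouping.}
Put $\Lambda=\lceil\log_2T\rceil$ and $\gamma=\lceil\sqrt{T/\Lambda}\,\rceil$. Sizes at most $H/T$ are \emph{tiny}. Scan the other sizes of each range $(2^{-j-1}H,2^{-j}H]$, $0\le j<\Lambda$, in increasing order. Close a group as soon as its volume in $\bar n$ reaches $\gamma H$, or when the range ends. This creates $G\le(T+1)/\gamma+\Lambda$ groups. Round each size up to the largest one of its group.

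A group of range $j$ holds at most $\gamma2^{j+1}$ jobs of $\bar n$ below its largest size. So, for a threshold in this range, rounding increases the number of jobs above the threshold by at most $\gamma2^{j+1}$. This is offset by $2\gamma$ new periods, each cut into $2^j$ equal slots. Hence the rounded $\bar n$, tiny jobs included, fits fractionally in $T'=T+1+2\gamma\Lambda$ periods.

\medskip\noindent\textbf{Choosing the jobs.}
We preserve $G+1$ totals: the number of jobs in each group and the tiny volume. In a basic solution $\lambda$ with these totals, at most $G+1$ types use several vectors. Replace these types by real vectors $y_k\ge0$ that meet their demands and preserve the totals. A basic solution of this second system has at most $2(G+1)$ non-zero coordinates. Round up the fractional ones, and for each of them put one job in a period of its own. For the other jobs, none of the totals has increased.

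\medskip\noindent\textbf{Packing.}
The non-tiny jobs have $G$ rounded sizes and fit fractionally in $T'$ periods. Solve their configuration program within an additive error of $1$, as above, and round up a basic solution. This uses at most $T'+1+G$ periods. Add the tiny jobs greedily, by batches. If they open a new period, all periods but one have load above $(1-1/T)H$, so there are at most $1+T'/(1-1/T)$ of them.

In total we use $T+O(T/\gamma+\gamma\Lambda)=T+O(\sqrt{T\log T})$ periods. If instead each configuration forms its own group and no size is treated as tiny, then $G\le P$ and $T'=T+1$, and we use $T+O(P)$ periods. We keep the better schedule.\qed

\section{Hardness of approximation}\label{sec:hard}

We use the NP-complete equal-cardinality version of \textbf{Partition}~\cite{GJ}: given positive integers $a_1,\dots,a_{2r}$ of sum $2A$, do $r$ of them sum to $A$? To \emph{impose} $N\ge1$ jobs of size $p$ means to add a type of demand $N$ whose only positive capacity is $1$, at size $p$.

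\subsection{The lower bound $\frac65$}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Put $M=6A$, $N_1=r(2M+1)-3A$, $N_2=rM-3A$ and $T=N_1+N_2$. Impose $N_1$ jobs of size $4$ and $N_2-A$ jobs of size $3$. For $1\le k\le2r$, put $V_k=2M-3a_k$ and $J_k=M-2a_k$, and create a type with
\[
c_{pk}=2Mp-1\quad(p=1,2,3),\qquad c_{4k}=0,\qquad d_k=2MV_k-J_k .
\]
Let $y=(y_1,y_2,y_3)$ count its jobs of each size. They produce $2M$ times their volume, minus their number. So they meet $d_k$ if and only if their volume is at least $V_k+1$, or their volume is $V_k$ and their number is at most $J_k$. Two such vectors are
\[
y^-_k=(V_k+1,\,0,\,0),\qquad y^+_k=(0,\,M-3a_k,\,a_k).
\]

Let $S$ solve the \textbf{Partition} instance. Use $y^+_k$ for $k\in S$ and $y^-_k$ otherwise. There are then $N_1$ jobs of each of the sizes $1$ and $4$, and $N_2$ jobs of each of the sizes $2$ and $3$. They form a $(5,T)$-schedule.

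Conversely, consider a $(5,T)$-schedule. Give the sizes $1,2,3,4$ the prices $M$, $2M+1$, $3M+3$, $0$. The price of $y$ is $M$ times its volume, plus $y_2+3y_3$. If $y$ meets $d_k$ with volume $V_k$, then
\[
y_2+3y_3=2V_k-3(y_1+y_2+y_3)+y_1\ge2V_k-3J_k=M,
\]
with equality only for $y=y^+_k$. So type $k$ pays at least $M(V_k+1)$, with equality only for $y^-_k$ and $y^+_k$. With the imposed jobs, the total price is at least
\[
2MN_1+(3M+3)(N_2-A)=MN_1+(5M+4)N_2 .
\]
On the other hand, at least $N_1$ periods contain a job of size $4$, and each of them has price at most $M$. Every other period has price at most $5M+4$, with equality only for the sizes $\{2,3\}$. So equality holds throughout. Each type $k$ uses $y^-_k$ or $y^+_k$, and the schedule has exactly $N_2$ jobs of each of the sizes $2$ and $3$. For the set $S$ of types using $y^+_k$, size $3$ gives $\sum_{k\in S}a_k=A$, and then size $2$ gives $|S|=r$.
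\end{proof}

\subsection{Lower bounds with extra periods}

Both remaining bounds come from one reduction, applied to two hard cases of the following problem.

\begin{problem}[\textbf{Staircase Packing}]
We are given positions $1,\dots,D$ with bounds $\kappa(s)\in\N$, where $\kappa(1)=0$, together with $n$ tasks and an integer $r\le n$. Task $j$ has positions $l_j<m_j\le h_j$ and integer weights $w_j\ge1$ and $0\le w'_j\le w_j$, with $w'_j=0$ if $h_j=m_j$. Its usage $f_j(s)$ is $w_j$ for $l_j<s\le m_j$, $w'_j$ for $m_j<s\le h_j$, and $0$ elsewhere. Are there $r$ tasks whose total usage is at most $\kappa(s)$ at every $s$?
\end{problem}

This problem is NP-hard for $D=3$. Indeed, from \textbf{Partition}, take $(l_j,m_j,h_j)=(1,2,3)$, $w_j=2A+a_j$, $w'_j=2A-a_j$, $\kappa(2)=(2r+1)A$ and $\kappa(3)=(2r-1)A$. For unbounded $D$ it is strongly NP-hard. The case $h_j=m_j$ contains the problem of choosing $r$ weighted intervals so that the weight covering each point is at most a given bound, which Chrobak, Woeginger, Makino and Xu~\cite{CWMX} proved strongly NP-complete.

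\begin{lemma}\label{le:gap}
Given a \textbf{Staircase Packing} instance and $B\in\N$, one can build, in time polynomial in $B$ and in the input size, a compact \Mbot\ instance with the following property for $H=6(2B+1)D+1$. If the answer is yes, there is an $(H,T)$-schedule. If it is no, there is no $(H,T+B)$-schedule. If $n$, $D$, the weights and the bounds are at most $\nu\le B$, then $P=O(B\nu)$ and $T=O(B^2\nu^2)$.
\end{lemma}
\begin{proof}
Make $2B+1$ copies of the instance, and put $R=(2B+1)D$ and $L=n+2B+1$. Position $s$ of copy $i\in\{0,\dots,2B\}$ corresponds to the size $2R+iD+s$. These sizes lie strictly between $H/3$ and $H/2$.

\emph{Task types.} In each copy, task $j$ gives a type. With $N=Lw_j$, $N'=Lw'_j$ and $Z=N(N+2)$, its demand is $N(Z+N+1)+N'$. Its only positive capacities are $Z$ at position $l_j$, $Z+N+1$ at position $m_j$ and, if $h_j>m_j$, $Z+N+2$ at position $h_j$.

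Fewer than $N$ jobs never meet the demand, whereas $N+1$ jobs at position $l_j$ do. Exactly $N$ jobs meet it if and only if none is at $l_j$ and at least $N'$ are at $h_j$. In this last case we call the type \emph{thrifty}. Write $[s\le l_j]$ for the indicator of $s\le l_j$. The number of jobs of the type at positions at least $s$ is thus at least
\begin{equation}\label{eq:profile}
N\,[s\le l_j]+Lf_j(s)\ \text{ if it is thrifty},\qquad (N+1)\,[s\le l_j]\ \text{ otherwise}.
\end{equation}
Each of the two bounds can be attained for all $s$ at once.

\emph{Slots.} Let $\kappa_{\max}=\max_s\kappa(s)$, which we may assume positive. Impose $L\kappa_{\max}$ jobs at each position of each copy. The function
\[
S(s)=L\kappa_{\max}(D-s+1)+L\sum_{j:\,l_j\ge s}w_j+L\kappa(s)+n-r
\]
is non-increasing. We can therefore give each copy a multiset of slots, exactly $S(s)$ of which are at positions at least $s$. Let $T=(2B+1)S(1)$ be the total number of slots. For each size $p$, impose as many \emph{blockers} of size $H-p$ as there are slots of size $p$. The bounds on $P$ and $T$ follow.

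\emph{Yes-instances.} In each copy, make the $r$ chosen tasks thrifty and the others not, with equality in~\eqref{eq:profile}. The copy then has at most $S(s)$ jobs at positions at least $s$, for every $s$. So its jobs can be matched to slots at least as large, and each job joins the blocker of its slot.

\emph{No-instances.} Suppose that there is an $(H,T+B)$-schedule, and keep exactly the $T$ required blockers. They lie in distinct periods. Each of these periods holds at most one other job, no larger than the slot. Each of the $B$ other periods holds at most two jobs. So, blockers aside, the number of jobs above any size threshold exceeds the number of slots above it by at most $2B$.

We show, from copy $2B$ down to copy $0$, that each copy has at least $S(1)+1$ jobs. The higher copies have at least as many jobs as slots. Hence the current copy has at most $S(s)+2B$ jobs at positions at least $s$. By~\eqref{eq:profile},
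\[
L\sum_{j\text{ thrifty}}f_j(s)\le L\kappa(s)+n-r+2B<L(\kappa(s)+1).
\]
The thrifty tasks thus respect all bounds $\kappa(s)$, so there are at most $r-1$ of them. By~\eqref{eq:profile} for $s=1$, the copy has at least $S(1)+1$ jobs. Altogether there are at least $T+2B+1$ jobs for $T$ slots, a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:extra} and~\ref{th:horizon}]
For Theorem~\ref{th:extra}, apply Lemma~\ref{le:gap} with $D=3$, so that $H=36B+19$. An algorithm of ratio below $1+1/H$ returns an $(H,T+B)$-schedule exactly on the yes-instances.

For Theorem~\ref{th:horizon}, start from the strongly NP-hard case, where $\nu$ can be taken polynomial in the input size. Put $B=\nu^c$ for a constant integer $c>1/\delta$. Then $P=O(\nu^{c+1})$ and $T=O(\nu^{2c+2})$, so the instance has polynomial size in the unary encoding. We may assume $\delta<\frac12$. For large $\nu$,
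\[
P^{1-\delta}+T^{1/2-\delta}=O\big(\nu^{(c+1)(1-\delta)}\big)\le B .
\]
An algorithm with the stated guarantee would again return an $(H,T+B)$-schedule exactly on the yes-instances.
\end{proof}

\section{Conclusion and perspectives}

Unless P$=$NP, the best approximation ratio for \Mbot\ in the compact encoding is exactly $\frac65$. The algorithm is even exact when $H^*\le4$, so five resources is the smallest number for which feasibility is hard. A fixed number $B\ge2$ of extra periods lowers the ratio to $1+\Theta(1/B)$. In the unary encoding, removing the error on the resources costs a number of extra periods whose worst-case exponent is $\frac12$ in $T$ and $1$ in $P$.

The lower bounds of Theorems~\ref{th:main} and~\ref{th:extra} need a binary horizon, so they do not conflict with the PTAS announced in~\cite{BCGQ}. The corresponding algorithms are polynomial, but their enumeration has a very large degree, and a practical $\frac65$-approximation remains to be found. Two other questions are left open: the exact threshold for each $B\ge1$, and whether the factor $\sqrt{\log T}$ in Theorem~\ref{th:horizon} can be removed.

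\begin{thebibliography}{99}

\bibitem{BCGQ} P.~Berg\'e, M.~Chaikovskaia, J.-P.~Gayon and A.~Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

\bibitem{CRST} M.~Casey, R.~Rajaraman, D.~Stalfa and C.~Tan. Scheduling splittable jobs on configurable machines. arXiv:2312.05416, 2023.

\bibitem{CWMX} M.~Chrobak, G.~J.~Woeginger, K.~Makino and H.~Xu. Caching is hard, even in the fault model. In \emph{Proc.\ ESA}, LNCS 6346, pages 195--206, 2010.

\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica}, 12:27--37, 1992.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Har} M.~Hartmann. \emph{Cutting planes and the complexity of the integer hull}. PhD thesis, Cornell University, 1989.

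\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In \emph{Proc.\ SODA}, 2017.

\bibitem{HS} D.~S.~Hochbaum and D.~B.~Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. \emph{J.~ACM}, 34:144--162, 1987.

\bibitem{KK} N.~Karmarkar and R.~M.~Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc.\ FOCS}, 1982.

\bibitem{KPP} H.~Kellerer, U.~Pferschy and D.~Pisinger. \emph{Knapsack Problems}. Springer, 2004.

\bibitem{KZ} M.~Kouteck\'y and J.~Zink. Complexity of scheduling few types of jobs on related and unrelated machines. arXiv:2009.11840, 2020.

\bibitem{Len} H.~W.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math.\ Oper.\ Res.}, 8:538--548, 1983.

\bibitem{MSS} S.~T.~McCormick, S.~R.~Smallwood and F.~C.~R.~Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. \emph{Math.\ Oper.\ Res.}, 26:31--49, 2001.

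\bibitem{NE} T.~T.~Nguyen and K.~Elbassioni. Maximizing $p$-mean social welfare in the high-multiplicity setting: few agent types and few item types. arXiv:2610.04417, 2026.

\end{thebibliography}

\end{document}
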